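# Exactly Fair Smooth Representations: A Moser Theorem for Several Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair representation learning asks a single encoder, which does not see the sensitive attribute, to send all demographic groups to the same distribution. Randomized or discontinuous encoders can do this. We ask whether a smooth encoder can do it without its differential ever losing rank, and on which latent manifolds. For any $A\ge2$ smooth, rapidly decaying probability densities on $\mathbb R^n$, $n\ge 2$, we construct one local diffeomorphism onto the sphere $\mathbb S^n$ that sends each of them exactly to the uniform distribution and is at most $2A$-to-one. The number $2A$ is optimal for every $A$ and $n$. We then classify latent spaces: a connected $d$-manifold admits exactly fair encoders of everywhere maximal rank for all such data if and only if it is compact or $d>n$. A Hadamard manifold therefore needs more dimensions than the input, whatever its curvature. Once it has them, every randomized fair encoder is a limit of exactly fair, at most $2A$-to-one immersions, so regularity costs no accuracy.

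## 1 Introduction

A representation that is independent of a sensitive attribute gives demographic parity to every predictor built on it. Fair representation learning (FRL) pursues this by training an encoder $f$ to make the group distributions $\mu_s=f_\#P_{X|S=s}$ coincide. Anonymous (2027) lets $f$ take values in a Hadamard manifold, penalizes the Cartan–Hadamard Sliced-Wasserstein (CHSW) discrepancy of Bonet et al. (2025), and bounds the parity violation in terms of the penalty.

Such bounds leave a prior question open: which encoders satisfy $\mu_0=\dots=\mu_{A-1}$? A constant encoder does, and is useless. An injective encoder does not, unless the groups were already identical. Moser's theorem (Moser, 1965) moves one smooth positive density to any other by a diffeomorphism, but each group needs its own map. A shared map must overlay different parts of the input space so that the group imbalances cancel at every latent point.

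There are real obstructions. Take the groups $\mathcal N(0,I)$ and $\mathcal N(0,2I)$, and let $K$ be the closed ball outside which the second density is larger. If $f$ is a submersion into a connected noncompact manifold, its image is open and so is not equal to the compact set $f(K)$. The event $f(X)\notin f(K)$ is then strictly more likely in the second group. Thus every fair encoder of these data into a Hadamard manifold of dimension at most $n$ has critical points.

We show that compactness and dimension of the latent space account for all such obstructions, and we determine how many inputs a fair encoder onto the sphere must identify.

**Contributions.** **(1)** We prove a Moser theorem for $A$ densities at once, with a local diffeomorphism $\mathbb R^n\to\mathbb S^n$ whose fibers have at most $2A$ points. **(2)** We show that $2A$ cannot be lowered. **(3)** We determine the latent manifolds that always admit fair encoders of maximal rank. **(4)** We show that smooth, exactly fair encoders approach the accuracy of the best randomized fair encoder, and that this optimum is the same on all Hadamard manifolds.

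## 2 Related Work

**Fair representation learning.** Exact parity is well understood when the encoder may use the attribute: one transports each group separately (Gordaliza et al., 2019; Balunović et al., 2022). Without the attribute, Belrose et al. (2023) equalize group means, and Saillenfest & Lemberger (2025) match distributions approximately. Chowdhury et al. (2025) and Saillenfest (2026) study information-theoretically optimal erasure, and Simai et al. (2026) study erasure with reconstruction under a structural model. Divol & Gaucher (2024) characterize optimal attribute-blind regression for two groups. Our results concern smooth encoders of maximal rank, with no structural relation assumed between the groups.

**Transporting several measures with one map.** Lyapunov's convexity theorem gives measurable maps that equalize finitely many atomless measures, and Dvoretzky et al. (1951) use it to remove randomization. Wang & Zhang (2022) develop simultaneous optimal transport in the measurable setting. Hobby & Rice (1965) and Alon (1987) bound the number of cuts needed to divide an interval into finitely many shares on which several measures agree. Our theorem divides $\mathbb R^n$ into a continuum of such shares, each with at most $2A$ points. To our knowledge, neither this smooth statement nor its sharp multiplicity was known. Our local correction extends the coordinate-by-coordinate rearrangements of Knothe (1957) and Moser (1965) to vector-valued densities.

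## 3 Preliminaries

This section fixes the setting and lists the classical results we use.

### 3.1 Problem Formulation

Let $X\in\mathbb R^n$ be the input, $S\in\{0,\dots,A-1\}$ the attribute and $Y\in\{0,1\}$ the label. Throughout, $n\ge2$, $A\ge2$, and the conditional densities $p_s$ of $X$ are Schwartz functions. This includes Gaussian mixtures and all smooth compactly supported densities.

**Definition 3.1 (Fair and regular encoders).** Let $\mathcal M$ be a connected smooth manifold without boundary, of dimension $d\ge1$. A map $f:\mathbb R^n\to\mathcal M$ is *fair* if $\mu_s=f_\#(p_s\,dx)$ does not depend on $s$. It is *regular* if it is smooth and its differential has rank $\min(n,d)$ everywhere. A *randomized fair encoder* is a Markov kernel $\mathsf K$ from $\mathbb R^n$ to $\mathcal M$ such that $\int \mathsf K(x,\cdot)p_s(x)\,dx$ does not depend on $s$.

A fair encoder has zero demographic parity violation for every measurable head and every threshold.

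### 3.2 Classical Tools

A *disc* is a smoothly embedded closed $n$-ball. A set *positively spans* $\mathbb R^k$ if every vector is a nonnegative combination of its elements. We identify measures with their densities relative to a fixed smooth volume.

- **Moser's theorem.** Suppose two smooth positive densities on a connected manifold have a compactly supported difference of integral zero. Then a compactly supported diffeomorphism sends one to the other (Moser, 1965).
- **Disc theorem.** In a connected manifold of dimension $n\ge2$, a diffeomorphism carries any finite list of disjoint discs onto any other such list of the same length (Palais, 1960; Hirsch, 1976, Chapter 8).
- **Steinitz's theorem.** A set that positively spans $\mathbb R^k$ contains at most $2k$ vectors that do so (Steinitz, 1916).
- **Extreme points of moment sets.** Let $\theta$ be a bounded continuous map from a Polish space to $\mathbb R^k$. Every probability measure under which $\theta$ has mean zero is a mixture of finitely supported such measures whose atoms have affinely independent $\theta$-values (Winkler, 1988).

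## 4 Method

This section reduces fairness to the cancellation of a vector-valued density. It then treats spheres, general manifolds and Hadamard manifolds.

### 4.1 Cancelling a Vector-Valued Density

If the components of $q$ form a basis for the span of the differences $p_s-p_0$, then $f$ is fair exactly when $f_\#(q\,dx)=0$. Our first lemma removes a small error by sliding $k$ sheets of an encoder over one another. Its tolerance involves no derivatives, so it applies however distorted the sheets are.

**Lemma 4.1.** *For $k\ge1$, $\kappa>0$ and $\Lambda\ge1$ there is $\delta_*>0$ with the following property. Let $U$ be a connected manifold with a smooth volume, and let $h>0$ be continuous on $U$. Let $v_1,\dots,v_k\in\mathbb R^k$ be unit vectors with $|\det(v_1,\dots,v_k)|\ge\kappa$. Suppose the smooth functions $m_a:U\to\mathbb R$, $\theta_a:U\to\mathbb R^k$ and $e\in C_c^\infty(U;\mathbb R^k)$ satisfy*

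$$h/\Lambda\le m_a\le\Lambda h,\qquad|\theta_a-v_a|\le\delta_*,\qquad |e|\le\delta_*h,\qquad\int e=0 .$$

*Then there are compactly supported diffeomorphisms $\sigma_1,\dots,\sigma_k$ of $U$ with*

$$\sum_a(\sigma_a)_\#(m_a\theta_a)=\sum_am_a\theta_a-e,\qquad m_a/2\le(\sigma_a)_\#m_a\le2m_a .$$

The proof is in Appendix A.1. The main construction is the following.

**Proposition 4.2.** *Let $q\in C_c^\infty(\mathbb R^n;\mathbb R^k)$, $k\ge1$, have integral zero and values spanning $\mathbb R^k$. Let $\Sigma$ be a closed connected $n$-manifold.*

1. *There is a smooth local diffeomorphism $F:\mathbb R^n\to\Sigma$ with $F_\#(q\,dx)=0$ and $F(\{q\ne0\})=\Sigma$. Its fibers have at most $2k+2$ points if $\Sigma=\mathbb S^n$, and at most $C_\Sigma k$ points in general.*
2. *Let $\Sigma=\mathbb S^n$. Let $\lambda_1,\dots,\lambda_J\ge0$ be measurable, with $\sum_\nu\lambda_\nu=1$ and $\int\lambda_\nu q\,dx=0$ for each $\nu$. Given $\varepsilon>0$ and finitely many $g\in C_c(\mathbb R^n)$, one can choose $F$ as in part 1 and disjoint closed latitude bands $Z_1,\dots,Z_J$ so that, for all these $g$ and all $\nu$,*

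$$\Big|\int_{F^{-1}(Z_\nu)}g\,dx-\int\lambda_\nu g\,dx\Big|<\varepsilon. \tag{1}$$

The proof is in Appendices A.2–A.4. Over every latent point we place $2k$ sheets whose $q$-values positively span $\mathbb R^k$. We exchange these sheets one at a time, until nearly all the input mass has been used in nearly cancelling groups. Two further sheets suffice to make the exchanges and connect the pieces. Lemma 4.1 then makes the cancellation exact.

### 4.2 The Sphere

For the lower bounds we use densities whose imbalances vanish at incompatible rates.

**Lemma 4.3.** *There are $A$ smooth compactly supported probability densities and $2A-2$ open balls in $\mathbb R^n$, with disjoint closures, such that every fair $C^1$ submersion into a connected manifold $\mathcal M$ maps each ball onto $\mathcal M$. In particular, $\mathcal M$ is compact. If $\mathcal M=\mathbb S^n$, some fiber has at least $2A$ points.*

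The proof is in Appendix A.5.

**Theorem 4.4 (Simultaneous Moser theorem).** *For any Schwartz probability densities $p_0,\dots,p_{A-1}$ on $\mathbb R^n$, there is a smooth local diffeomorphism $F:\mathbb R^n\to\mathbb S^n$ that sends every $p_s$ to the uniform distribution and has at most $2A$ points in every fiber. For each $n\ge2$ and $A\ge2$, the statement is false with $2A-1$ in place of $2A$.*

*Proof.* The embedding $x\mapsto x/\sqrt{1+|x|^2}$ sends Schwartz densities to smooth densities supported in the closed unit ball. We may therefore assume compact support.

Choose $q$ as in Section 4.1, so that $k\le A-1$. If all the $p_s$ coincide, take instead any nonzero $q\in C_c^\infty(\{p_0>0\})$ of integral zero. Proposition 4.2 gives a fair local diffeomorphism with fibers of size at most $2k+2\le2A$.

The common pushforward density is smooth. It is positive, because every fiber meets $\{q\neq0\}$, where some $p_s$ is positive. Moser's theorem on the sphere makes it uniform. Optimality follows from Lemma 4.3. □

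Given $Z=F(X)$, the input is one of at most $2A$ points, so

$$H(X\mid Z)\le\log_2A+1 .$$

For equally likely groups with disjoint supports, every fair encoder has $H(X\mid Z)\ge H(S\mid Z)=\log_2A$. Regularity therefore raises the worst-case information loss by at most one bit.

### 4.3 All Latent Manifolds

**Theorem 4.5 (Classification of latent spaces).** *Fix $n,A\ge2$. A connected $d$-manifold $\mathcal M$ admits a regular fair encoder for every family of $A$ Schwartz probability densities on $\mathbb R^n$ if and only if $\mathcal M$ is compact or $d>n$.*

*Proof.* If $d>n$, compose the map of Theorem 4.4 with an embedding of $\mathbb S^n$ in a chart. If $d\le n$ and $\mathcal M$ is compact, apply Proposition 4.2 as above with $\Sigma=\mathcal M\times(\mathbb S^1)^{n-d}$, and project to $\mathcal M$. Lemma 4.3 excludes the remaining case. □

### 4.4 Hadamard Manifolds and the Training Objective

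A Hadamard manifold is diffeomorphic to $\mathbb R^d$, so its threshold is $d=n+1$. We can also prescribe what the representation retains.

**Theorem 4.6 (Regularity costs no accuracy).** *Let $\mathcal M$ be a Hadamard manifold, and let $Z$ be drawn from a randomized fair encoder applied to $X$, using independent randomness. There are smooth fair encoders $f_i:\mathbb R^n\to\mathcal M$ with bounded images such that*

$$(X,S,Y,f_i(X))\longrightarrow(X,S,Y,Z)\quad\text{in distribution.}$$

*If $d\ge n+1$, the $f_i$ can be chosen to be immersions with at most $2A$ points in every fiber.*

The proof is in Appendix A.6. Each $f_i$ makes the CHSW regularizer exactly zero. For a continuous loss $\ell:[0,1]\times\{0,1\}\to\mathbb R$, it follows that

$$\inf_{f,\,h}\ \mathbb E\,\ell\big(h(f(X)),Y\big)=\inf_{T}\ \mathbb E\,\ell(T,Y). \tag{2}$$

Here $f$ ranges over smooth fair encoders, $h:\mathcal M\to[0,1]$ over continuous heads, and $T$ over outputs of randomized fair encoders into $[0,1]$. Indeed, $h(f(X))$ is such a $T$. Conversely, place $T$ on a unit-speed geodesic, take $h$ to be the clipped geodesic projection, and apply Theorem 4.6. The right side of (2) does not involve $\mathcal M$.

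## 5 Conclusions

Exact demographic parity is compatible with a deterministic, attribute-blind encoder that is smooth and locally injective. On the sphere, the worst-case number of inputs that must share a representation is exactly $2A$. Whether a latent manifold always supports regular fair encoders depends only on its dimension and compactness. Among Hadamard manifolds, curvature does not change the best population accuracy at exact parity.

## References

N. Alon. Splitting necklaces. *Advances in Mathematics*, 63:247–253, 1987.

Anonymous. Fair representation learning beyond Euclidean geometry. Submitted to *ICLR*, 2027.

M. Balunović, A. Ruoss, and M. Vechev. Fair normalizing flows. *ICLR*, 2022.

N. Belrose et al. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.

C. Bonet, L. Drumetz, and N. Courty. Sliced-Wasserstein distances and flows on Cartan-Hadamard manifolds. *JMLR*, 26(32):1–76, 2025.

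S. Basu Roy Chowdhury et al. Fundamental limits of perfect concept erasure. arXiv:2503.20098, 2025.

V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. Preprint, 2024.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1:59–74, 1951.

P. Gordaliza, E. del Barrio, F. Gamboa, and J.-M. Loubes. Obtaining fairness using optimal transport theory. *ICML*, 2019.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 16:665–670, 1965.

H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4:39–52, 1957.

J. Moser. On the volume elements on a manifold. *Transactions of the AMS*, 120:286–294, 1965.

R. S. Palais. Extending diffeomorphisms. *Proceedings of the AMS*, 11:274–277, 1960.

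A. Saillenfest. MUtE: A dual framework for concept erasure and counterfactual interventions. arXiv:2609.11253, 2026.

A. Saillenfest and P. Lemberger. Nonlinear concept erasure: A density matching approach. arXiv:2507.12341, 2025.

I. Simai, S. Ravfogel, and U. Shaham. Principled nonlinear concept erasure and steering. arXiv:2610.32516, 2026.

E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme (Schluß). *Journal für die reine und angewandte Mathematik*, 146:1–52, 1916.

R. Wang and Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483, 2022.

G. Winkler. Extreme points of moment sets. *Mathematics of Operations Research*, 13:581–587, 1988.

## A Methodology Details

### A.1 Proof of Lemma 4.1

Call a density $G:U\to\mathbb R^k$ *admissible* if $|G-\sum_am_av_a|\le(k\Lambda+2)\delta_*h$, where the $m_a$ are the original densities. Choose $\delta_*$ so small that the following holds.

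$(\ast)$ Any vectors $\theta'_a$ with $|\theta_a'-v_a|\le\delta_*$ form a basis. If $G$ is admissible, the $a$-th coordinate of $G(z)$ in this basis lies in $[m_a(z)/2,\,2m_a(z)]$.

This is possible because $|G-\sum_a m_a\theta_a'|\le(2k\Lambda+2)\delta_*h$, while the inverse of the basis matrix is bounded in terms of $k$ and $\kappa$.

**Reduction to one coordinate.** By a partition of unity, connectedness, and the compactly supported Poincaré lemma, $e$ is a finite sum of densities of the form $\partial_1u$, each with $u$ compactly supported in a coordinate cube. Divide these terms by a large integer $N$, and subtract them cyclically $N$ times from $G^0=\sum_am_a\theta_a$. Every intermediate density is within $\delta_*h$ of $G^0-te$ for some $t\in[0,1]$, and so is admissible.

Pushforward by a diffeomorphism preserves the form "positive density times a vector within $\delta_*$ of $v_a$". It therefore suffices to take densities $g_a$ of this form, with sum $G$, and to realize an admissible $G'=G+\partial_1u$. Passing to coordinates multiplies all densities by the same positive function, which does not affect $(\ast)$.

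**Solving on lines.** Choose a compact coordinate interval $[\alpha,\beta]$ whose interior contains the first coordinate of $\operatorname{supp}u$. On each coordinate line, solve

$$\sum_ag_a(s_a(t))\,s_a'(t)=G'(t),\qquad s_a(\alpha)=\alpha . \tag{3}$$

By $(\ast)$, this is a smooth ordinary differential equation and all $s_a'$ are positive. Since $\int_\alpha^\beta G'=\int_\alpha^\beta G$, as long as all $s_a\le\beta$ we have

$$\sum_a\int_{s_a(t)}^\beta g_a=\int_t^\beta G' .$$

The left side is $\sum_ab_a\theta_a'$ with $|\theta_a'-v_a|\le\delta_*$ and $b_a\ge0$, where $b_a=0$ exactly when $s_a(t)=\beta$. For $t<\beta$, the right side has strictly positive coordinates in this basis. Hence no $s_a$ reaches $\beta$ early, and the solution exists up to $t=\beta$. There the right side vanishes, so $s_a(\beta)=\beta$ for all $a$.

By uniqueness, $s_a(t)=t$ near both endpoints and on every line that misses $\operatorname{supp}u$. The solutions depend smoothly on the line. They thus define compactly supported diffeomorphisms, and (3) says that the pushforwards of the $g_a$ by their inverses sum to $G'$.

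Composing the finitely many steps gives the $\sigma_a$. The bounds on $(\sigma_a)_\#m_a$ follow from $(\ast)$. □

### A.2 Frames

Let $q$ be as in Proposition 4.2, and put

$$r=2k,\qquad\Omega=\{q\ne0\},\qquad\theta=q/|q|,\qquad m=|q|\,dx .$$

Scale $q$ so that $m$ is a probability measure. A finite measure $\rho$ on $\Omega$ is *balanced* if $\int\theta\,d\rho=0$. Since $m$ is balanced and $\theta(\Omega)$ spans $\mathbb R^k$, the set $\theta(\Omega)$ positively spans $\mathbb R^k$.

A *frame* is a tuple $x\in\Omega^r$, repetitions allowed, such that the vectors $\theta(x_a)$ positively span $\mathbb R^k$. We call the indices $a$ *slots*. Equivalently, these vectors span and there are weights

$$c_a>0,\qquad\sum_ac_a=1,\qquad\sum_ac_a\theta(x_a)=0.$$

The *weighted frame* $(x,c)$ is a *$\kappa$-frame* if all $c_a\ge\kappa$ and some $k$ of the vectors have determinant at least $\kappa$ in absolute value. Frames exist by Steinitz's theorem. Every tuple near a frame is a frame, with nearby weights.

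Fix a weighted frame $(x^0,c^0)$. In the next two lemmas, $\Omega'\subseteq\Omega$ is an open set containing its points, and $m'=m|_{\Omega'}$.

**Lemma A.1.** *For every compact set $\mathcal K$ of weighted frames in $\Omega'$ there are $\kappa>0$ and a compact $K\subset\Omega'$ with the following property. Each member of $\mathcal K$, after a permutation of its slots, is joined to $(x^0,c^0)$ by a finite chain of $\kappa$-frames with points in $K$, in which consecutive tuples differ in at most one slot. Weights may change freely along the chain.*

*Proof.* First take a single frame $x$. Let $\mathcal V$ be the list of vectors belonging to $x$ and $x^0$, and choose $u$ outside every proper subspace spanned by members of $\mathcal V$.

The frame $x$ contains a basis $B_+$ whose open cone contains $u$, and a basis $B_-$ whose open cone contains $-u$. Any two such bases together positively span. Overwrite the unused slots, one at a time, with copies of the points used in both bases. The tuple then consists of $B_+$ and $B_-$ in separate slots. Do the same for $x^0$.

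The bases in $\mathcal V$ whose cones contain $u$ are the vertices of the pointed polyhedron $\{b\ge0:\sum_{v\in\mathcal V}b_vv=u\}$. Its graph is connected. By the choice of $u$, adjacent vertices differ by exchanging one vector. We can therefore transform $B_+$, and then $B_-$, into the corresponding bases of $x^0$. This gives a chain, up to a permutation of slots.

Every tuple in a small product neighborhood of $x$ is joined to $x$ by changing one slot at a time, with a uniform $\kappa$. Finitely many such neighborhoods cover $\mathcal K$. □

For a finite measure $\Pi$ on weighted frames, write $\overline\Pi=\int\sum_ac_a\delta_{x_a}\,d\Pi$.

**Lemma A.2.** *For every balanced measure $\rho$ on $\Omega'$ and every $\eta>0$, there is a compactly supported finite measure $\Pi$ on weighted frames in $\Omega'$ such that $\overline\Pi\le\rho+\eta m'$ and $\|\overline\Pi-\rho\|_{\rm TV}\le\eta$.*

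*Proof.* Write $\rho$ as a mixture of balanced probability measures $\gamma$ whose atoms have affinely independent $\theta$-values. If $\gamma$ has $j+1$ atoms, their vectors positively span a subspace $V$ of dimension $j\ge1$. By Steinitz's theorem in $\mathbb R^k/V$, at most $2(k-j)$ further points of $\Omega'$ complete them to a positively spanning set. The total is at most $2k-j+1\le r$.

Fill the remaining $r-j-1$ slots with independent samples from normalized $m'$. The result is a frame with probability $\pi(\gamma)>0$, since this condition is open and can be met. On this event, choose weights $c$ measurably, for instance by maximizing $\sum_a\log c_a$. Give the frame the positive balanced weighting

$$\frac{\gamma}{\pi(\gamma)}+\eta'\,\gamma_{\min}\,c,$$

where $\gamma_{\min}$ is the smallest atom of $\gamma$. This is a positive multiple of a weighted frame.

Average over the samples and over $\gamma$. The resulting measure $\Pi$ satisfies

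$$\rho\le\overline\Pi\le(1+\eta')\rho+r\eta'\,\frac{\rho(\Omega')}{m(\Omega')}\,m' .$$

Take $\eta'$ small, divide by $1+\eta'$, and restrict to a compact set of nearly full measure. □

### A.3 Assembling Discs

**Lemma A.3.** *Let $D_1,\dots,D_I$ be discs in an $n$-manifold $\Sigma$, and let $W\subseteq\Sigma$ be a connected open set meeting every $\partial D_i$. Suppose each point of $\Sigma$ lies in at most $N$ of the discs, and each point of $W$ in at most $N-1$. For any disjoint discs $B_1,\dots,B_I\subset\mathbb R^n$, there is a local diffeomorphism $F:\mathbb R^n\to\Sigma$ with fibers of size at most $N$ that maps each $B_i$ diffeomorphically onto $D_i$.*

*Proof.* Choose distinct points $z_i\in W\cap\partial D_i$, and a small disc $D_0\subset W$ missing them. Since $n\ge2$, there are disjoint embedded arcs in $W\setminus\operatorname{int}D_0$ from $\partial D_0$ to the $z_i$, each arriving transversally from outside $D_i$. The arcs may pass over any of $D_1,\dots,D_I$.

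Take the abstract disjoint union of $D_0,\dots,D_I$. Attach thin tubes along the arcs as one-handles, and round the corners. The result is a boundary connected sum of balls, hence a closed ball, and it is immersed in $\Sigma$. The disc $D_0$, the tubes and the rounding together map injectively into $W$. So all fibers have at most $N$ points.

Extend the immersion over an open outer collar. A thin enough collar preserves the bound. Otherwise, limits of $N+1$ points with a common image would give $N+1$ such points in the closed ball, and these would be distinct by local injectivity. The enlarged manifold is diffeomorphic to $\mathbb R^n$. The disc theorem now carries the $B_i$ onto the disjoint copies of the $D_i$. □

### A.4 Proof of Proposition 4.2

For part 1 alone, take $J=1$ and $\lambda_1=1$. Constants $C$ depend only on $n,k,\Sigma$, and constants $C_\kappa$ may also depend on $\kappa$. The small parameters are chosen in the order

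$$\varepsilon_1,\quad\delta_0,\quad w,\quad\kappa,\quad\delta,\quad\omega,\quad\xi .$$

The number $\delta_0$ depends only on $C$ and $(x^0,c^0)$. The final requirements on $\delta_0$ and $\delta$ appear in Step 7.

**Step 1: Covering the latent space.** For an integer $L$, represent $\Sigma$ as the cylinder $[-1,L+2]\times\mathbb S^{n-1}$, closed below by a ball and above by a copy of $\Sigma$ minus an open ball. Use coordinates $(t,y)$ on the cylinder, with volume $dt$ times the uniform probability measure. The two ends carry fixed volumes and count as $t\le-1$ and $t\ge L+2$.

Put $\tau_a=a/(r+1)$, and choose $2r$ distinct numbers $\beta_{a,0},\beta_{a,1}\in(-1,1)$. For each slot $a$, divide $\Sigma$ into cells arranged in *layers*:

- layer $0$ is the cell $\{t\le\tau_a\}$;
- layer $j$, for $1\le j\le L$, consists of the two cells $\{j-1+\tau_a\le t\le j+\tau_a,\ \pm(y_1-\beta_{a,\,j\bmod2})\ge0\}$;
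- layer $L+1$ is the cell $\{t\ge L+\tau_a\}$.

Choose $\varepsilon_0$ so that the closed $\varepsilon_0$-intervals around the $\tau_a$ are disjoint subsets of $(0,1)$, and those around the $\beta$'s are disjoint subsets of $(-1,1)$. Enlarge each cell by at most $\varepsilon_0$ in $t$ and $y_1$ to a disc containing it in its interior. If $\Sigma$ is not the sphere, cover the top cell instead by a number of discs depending only on $\Sigma$, with the same margin in $t$. Call all these discs $D_i$ *active*.

Suppose $\Sigma=\mathbb S^n$. A point of the cylinder lies in at most

$$r+\mathbf 1\{t\text{ is within }\varepsilon_0\text{ of some }\tau_a+\mathbb Z\}+\mathbf 1\{y_1\text{ is within }\varepsilon_0\text{ of some }\beta\} \tag{4}$$

active discs. This uses the fact that consecutive layers of a slot have different values of $\beta$. Points in the ends lie in $r$ discs. Let $W$ be the complement of the set where both indicators equal one. It is connected, since it consists of the ends, full slabs in $t$, and full lines in the $t$-direction. It meets every $\partial D_i$, along one of the lines $y_1=\pm1$. For other $\Sigma$, take $W=\Sigma$.

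For each slot, choose a partition of unity $(\chi_i)$ of nonzero functions supported in the interiors of its discs. On the cylinder, use products of a function of $y$ and integer translates of one function of $t$. The two functions in any layer $1\le j\le L$ then have total integral one.

A *selection* $P$ is a choice of one disc per slot such that $\chi_P=\prod_{i\in P}\chi_i$ is not identically zero. It involves at most two consecutive layers. We have $\sum_P\chi_P=1$, with at most $C$ nonzero terms at each point.

Cover $\Sigma$ by finitely many connected open sets $U_\alpha$, each contained in $\{\chi_{P}>1/C\}$ for some selection $P=P_\alpha$. Take a subordinate partition of unity $(\psi_\alpha)$, one member of which equals one on an open ball $T$ in the lower end.

Make all choices $2$-periodic along the cylinder, with fixed models at the ends. Then, independently of $L$:

- each $U_\alpha$ has volume at most $C$ and meets at most $C$ other such sets and at most $C$ layers;
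- the discs of each layer meet at most $C$ of the $U_\alpha$;
- each nonempty $U_\alpha\cap U_{\alpha'}$ carries a smooth compactly supported probability density bounded by $C$, which we call a *bump*.

**Step 2: Setting aside a reserve.** For small $w>0$, choose disjoint closed boxes $R_a\subset\Omega$ with $m(R_a)=wc_a^0$. Choose them to avoid the points of $x^0$, and so that $R_a$ converges to $x_a^0$ as $w\to0$. Put $R=\bigcup_aR_a$ and $\Omega'=\Omega\setminus R$. For small $w$,

$$|\theta-\theta(x^0_a)|\le\delta_0\ \text{ on }R_a,\qquad\int_R\theta\,dm=o(w).$$

Let $\lambda_\nu'=(1-\varepsilon_1)\lambda_\nu+\varepsilon_1/J$. The matrix $\Gamma=\int_{\Omega'}\theta\theta^\top dm$ has a uniformly bounded inverse for small $w$. Define

$$u_\nu=\Gamma^{-1}\int_R\lambda_\nu'\theta\,dm,\qquad\rho_\nu=(\lambda_\nu'+\langle u_\nu,\theta\rangle)\,m' .$$

Then $\int\theta\,d\rho_\nu=0$, $|u_\nu|=O(w)$ and $|\sum_\nu u_\nu|=o(w)$. Set $\eta=\delta_0w/20$, and fix $w$ so small that every $\rho_\nu$ is positive and $|\sum_\nu u_\nu|\le\eta$.

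Apply Lemma A.2 to each $\rho_\nu$ with tolerance $\eta/J$, and multiply the results by $1-6\eta$. We obtain measures $\Pi_\nu$, supported in a compact set $\mathcal K$, with

$$\sum_\nu\overline\Pi_\nu\le(1-4\eta)m',\qquad\sum_\nu\overline\Pi_\nu(\Omega')\ge m(\Omega')-9\eta . \tag{5}$$

**Step 3: Assigning a frame to each layer.** Take $\kappa$ and $K$ from Lemma A.1, and then fix $\delta$. Choose a grid in $\mathbb R^n$ so fine that the cubes meeting $K$ have closures in $\Omega'$ and $\theta$ varies by at most $\delta$ on each.

Split $\mathcal K$ into finitely many Borel classes. Within a class, each point $x_a$ stays in one grid cube and each weight varies by a factor of at most $1+\eta$. Pick a representative of each class, with its slots ordered as in Lemma A.1.

For each label $\nu$ and each class, of $\Pi_\nu$-mass $\pi$, form a list with three parts: the chain from $(x^0,c^0)$ to the representative, then $\lfloor\pi/\omega\rfloor$ copies of the representative, then the reverse chain. Concatenate these lists, label by label. Insert three copies of $(x^0,c^0)$ at the start, at the end and between labels.

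This defines $L$ and gives each layer $j$ a weighted frame $(x^j,c^j)$. The discs belonging to different labels lie in disjoint closed bands $Z_\nu$ of the cylinder.

If $D_i$ is in layer $j$ and slot $a$, put $v_i=\theta(x_a^j)$. Consecutive tuples differ in at most one slot, so the points of a selection $P$ form the tuple of one of its layers. Let $c_{P,i}$, $i\in P$, be the weights of such a layer, and set $\varphi_i=\sum_{P\ni i}\chi_Pc_{P,i}$. Then

$$\kappa\chi_i\le\varphi_i\le\chi_i,\qquad\sum_i\varphi_iv_i=0 . \tag{6}$$

Define the *nominal mass* $M_i=\omega\int\varphi_i$, adding $wc_a^0$ when $D_i$ is the layer-$0$ disc of slot $a$. Outside layer $0$, we have $\kappa\omega/C\le M_i\le C\omega$.

**Step 4: Choosing the input boxes.** A layer whose two neighbors carry the same weighted frame as itself has total nominal mass $\omega c_a^j$ in slot $a$. The number of other layers stays bounded as $\omega\to0$. By (5), the layers $j\ge1$ therefore assign to a grid cube $Q$ a total nominal mass of at most

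$$(1+\eta)(1-4\eta)\,m(Q)+O(\omega).$$

For small $\omega$, we can thus cut from the appropriate cubes slabs of $m$-mass $(1+\eta)M_i$, with disjoint interiors.

We shorten these slabs to boxes $Q_i$ such that, for every layer $j\ge1$,

$$\sum_{i\in\text{layer }j}\int_{Q_i}q\,dx=\sum_{i\in\text{layer }j}M_iv_i,\qquad|m(Q_i)/M_i-1|\le C_\kappa\delta . \tag{7}$$

To do so, choose $k$ discs of the layer whose vectors have determinant at least $\kappa$ in absolute value. Give their boxes masses $(1+z_i)M_i$, and give the others masses $M_i$. The difference between the two sides of the equation in (7) is $\sum_i z_iM_iv_i$ plus a continuous term of norm at most $C\delta\omega$. Brouwer's fixed-point theorem gives a zero with $|z_i|\le C_\kappa\delta$. We require $C_\kappa\delta\le\eta$, so the slabs are long enough.

For layer $0$, use the reserve boxes $R_a$ as the $Q_i$. By (5), for small $\omega$ the mass outside all the boxes is at most $13\eta<\delta_0w$.

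**Step 5: A first encoder.** Everything except $\xi$ is now fixed, and $o(1)$ refers to $\xi\to0$.

Fix a large cube containing the supports of $q$ and of the test functions. Subdivide it finely, and call a subcube *null* if it meets $\{q=0\}$. For a fine subdivision, the null cubes miss all the $Q_i$, and their intersection with $\Omega$ has volume less than $\xi$. Cut each null cube $Q$ into slabs of volumes $\int_Q\lambda_\nu\,dx$, labeled by $\nu$.

Choose a disc $B_i$ inside each $Q_i$, a disc inside each null slab of positive volume, and finitely many disjoint discs in the rest of $\Omega$. Call the last kind *leftover* discs. We can arrange that together these discs fill the large cube up to volume $\xi$.

Give the null and leftover discs pairwise disjoint target discs, in the appropriate $Z_\nu$ and in $T$ respectively. On the cylinder, place them where both indicators in (4) vanish.

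Lemma A.3 now gives a local diffeomorphism $F$ mapping each chosen disc onto its target, and in particular $B_i$ onto $D_i$. By (4), we may take $N=r+2=2k+2$ on the sphere. In general we may take $N=C_\Sigma k$.

All later changes replace $F|_{B_i}$ by $\sigma\circ F|_{B_i}$, where $\sigma$ is a diffeomorphism compactly supported in the interior of the active disc $D_i$. Such changes keep $F$ a local diffeomorphism. They preserve the size of every fiber and the image of every chosen disc.

**Step 6: Making the error pointwise small.** Choose a smooth $\zeta:\mathbb R^n\to[0,1]$, supported in the interiors of the leftover discs and equal to one on all but $\xi$ of their mass. The density $E_{\rm left}=F_\#(\zeta q)$ is smooth, is compactly supported in $T$, and has $L^1$ norm less than $\delta_0w$. So there is $0\le h_0\in C_c^\infty(T)$ with

$$\int h_0=w,\qquad|E_{\rm left}|\le\delta_0h_0 .$$

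On each active disc, choose a smooth positive density $\varrho_i$ of integral less than $\xi$ that agrees with $F_\#(m|_{B_i})$ near the boundary. Add $\sum_i\varrho_i$ to the pushforward of $(1-\zeta)m$ from outside the interiors of the $B_i$. This sum is bounded and upper semicontinuous, and has integral $o(1)$. Choose a smooth majorant $h_1$ of it with integral $o(1)$, and put

$$h=\omega+h_0+h_1/\delta .$$

Then $\int h\varphi_i=M_i+o(1)$. By Moser's theorem in each $D_i$, change $F$ so that $m|_{B_i}$ is sent to

$$m_i=\varrho_i+b_ih\varphi_i,$$

where the constant $b_i$ is fixed by the total mass. By (7), $|b_i-1|\le C_\kappa\delta$ outside layer $0$. In layer $0$, $|b_i-1|\le\delta_0$ for small $\omega$ and $\xi$.

Write $\theta_i=\theta\circ(F|_{B_i})^{-1}$, and define

$$E_j=\sum_{i\in\text{layer }j}(b_i\theta_i-v_i)\,h\varphi_i ,$$

adding $E_{\rm left}$ when $j=0$. The full error $E=F_\#(q\,dx)$ is smooth and has integral zero. By (6), it can be written $E=\sum_jE_j+E_*$, where $E_*$ is smooth and

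$$|E_0|\le C\delta_0h,\qquad|E_j|\le C_\kappa\delta h\ \ (j\ge1),\qquad|E_*|\le h_1\le\delta h . \tag{8}$$

Equation (7) gives $\int E_j=o(1)$ for $j\ge1$. Since $\int E=0$ and $\|E_*\|_1=o(1)$, also $\int E_0=o(1)$.

**Step 7: Removing the error.** We first split $E$ into local pieces of integral zero.

For each $j$, the sets $U_\alpha$ meeting the discs of layer $j$ have a connected intersection graph. Choose a rooted spanning tree. For $j=0$, take as root the set with $\psi_\alpha=1$ on $T$. Start from the pieces $\psi_\alpha E_j$. Working from the leaves, pass the integral of each piece to its parent by subtracting a multiple of their common bump from the piece and adding it to the parent.

Each transfer has norm at most

$$\sum_{\alpha\ne\rm root}\Big|\int\psi_\alpha E_j\Big| .$$

These integrands vanish on $T$, so $h_0$ does not contribute. By (8), the transfers are at most $C\delta_0\omega$ for $j=0$, and at most $C_\kappa\delta\omega$ otherwise.

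The root is left with the integral $\int E_j=o(1)$. Subtract that multiple of a bump in the root, and add it to $E_*$. The modified $E_*$ has integral zero and $L^1$ norm $o(1)$. Split it in the same way, using a spanning tree of the whole cover. All of these last transfers are $o(1)$.

Since $h\ge\omega$, for small $\xi$ we obtain $E=\sum_\alpha e_\alpha$, where $e_\alpha\in C_c^\infty(U_\alpha;\mathbb R^k)$, $\int e_\alpha=0$, and

$$|e_\alpha|\le\begin{cases}(C\delta_0+C_\kappa\delta)h&\text{if }U_\alpha\text{ meets a disc of layer }0,\\ C_\kappa\delta h&\text{otherwise.}\end{cases} \tag{9}$$

Apply Lemma 4.1 successively on the $U_\alpha$. Each time use $k$ discs of $P_\alpha$ whose determinant has the largest absolute value. Initially,

$$c_{P_\alpha,i}\,h/C\le m_i\le3h\quad\text{on }U_\alpha,\qquad i\in P_\alpha.$$

Each point is affected at most $C$ times, so these bounds persist up to a factor $2^C$. The bounds on $|\theta_i-v_i|$ also persist, because $\theta_i$ always takes values in $\theta(B_i)$.

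In the first case of (9), $P_\alpha$ uses only layers $0$ and $1$, which both carry $(x^0,c^0)$. The tolerance in Lemma 4.1 therefore depends only on $C$ and this frame. We choose $\delta_0$ so that $C\delta_0$ is less than half of it. In the second case, the tolerance depends only on $C$ and $\kappa$. Choosing $\delta$ small after $\kappa$ then satisfies the hypotheses in both cases.

The application on $U_\alpha$ subtracts exactly $e_\alpha$ from $F_\#(q\,dx)$. At the end, $F_\#(q\,dx)=0$. The active discs cover $\Sigma$ and $B_i\subset\Omega$, so $F(\Omega)=\Sigma$. This proves part 1.

**Step 8: The labels.** Let $V_\nu$ be the union of the active and null input discs with label $\nu$. Then $V_\nu\subseteq F^{-1}(Z_\nu)$.

By Steps 2–5, $m|_{V_\nu}$ is obtained from $\lambda_\nu m$ by changes of total mass $O(\varepsilon_1+w)$ and by moving mass within grid cubes. For $g\in C_c(\Omega)$, test these measures against $g/|q|$. This shows that $\int_{V_\nu}g\,dx$ tends to $\int\lambda_\nu g\,dx$ as the parameters and meshes tend to zero.

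Density in $L^1(\Omega)$ extends the convergence to $g\mathbf 1_\Omega$ for every test function $g$. For $g\mathbf 1_{\Omega^c}$, it follows from the cutting of the null cubes and the uniform continuity of $g$.

Since $\sum_\nu\lambda_\nu=1$, the sets $V_\nu$ fill the large cube up to arbitrarily small volume. The sets $F^{-1}(Z_\nu)$ are disjoint, so (1) follows. Finally, identify the capped cylinder with $\mathbb S^n$ so that the levels of $t$ are latitudes. □

### A.5 Proof of Lemma 4.3

Choose open unit balls $B_s^\pm$, $1\le s\le A-1$, with disjoint closures. On each ball, write $\tau(x)=1-|x-\text{center}|^2$. Let $\psi_s^+$ and $\psi_s^-$ be positive multiples of $e^{-1/\tau}$ on $B_s^+$ and of $e^{-1/\tau^2}$ on $B_s^-$. Extend them by zero and give them equal integrals.

Take a smooth compactly supported probability density $p_0$ that is positive on all the closed balls. For small multiples, $p_s=p_0+\psi_s^+-\psi_s^-$ is a probability density.

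**Each ball maps onto the target.** Let $f$ be a fair submersion, and fix a Riemannian metric on $\mathcal M$. Drop the index $s$. Fairness gives $f_\#\psi^+=f_\#\psi^-$. Call this measure $\nu$. Its support is

$$K=f(\overline{B^+})=f(\overline{B^-}).$$

Since $f$ is Lipschitz on the closed balls, every $z\in K$ satisfies

$$\nu(B(z,\rho))\ge c\rho^ne^{-C/\rho} \tag{10}$$

for small $\rho$. Here and below, the constants may depend on $f$ and $z$.

A submersion is uniformly open on compact sets. Thus, if $x$ lies in one of the closed balls and $f(x)$ is within a small distance $\rho$ of $z$, then $z$ has a preimage within $C\rho$ of $x$. If $z\notin f(B^-)$, all such $x\in B^-$ therefore have $\tau(x)\le C\rho$. This gives $\nu(B(z,\rho))\le Ce^{-c/\rho^2}$, which contradicts (10) when $z\in K$.

Hence $K=f(B^-)$ is both open and compact, so it equals $\mathcal M$. Every $z$ now has a preimage in $B^-$, and so $\nu(B(z,\rho))\ge c\rho^n$. If $z\notin f(B^+)$, uniform openness would instead give $\nu(B(z,\rho))\le Ce^{-c/\rho}$. Therefore $f(B^+)=\mathcal M$ as well.

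**Two more points are needed on the sphere.** Suppose $\mathcal M=\mathbb S^n$ and all fibers have at most $2A-1$ points. Each fiber meets all $2A-2$ open balls, so $f$ is injective outside their union. In particular, it embeds the boundary of one such ball $B$.

The hypersurface $f(\partial B)$ separates $\mathbb S^n$ into two components. Since $\partial B$ is connected, the points just inside it all map to the same component. Let $V$ be the other one.

Glue $\overline B$ to $\overline V$ along their boundaries using $f$. The resulting closed connected manifold maps to $\mathbb S^n$ by a local homeomorphism, which is therefore a covering. Since $n\ge2$, this covering is bijective. Hence $f(B)$ misses $V$, contradicting $f(B)=\mathbb S^n$. □

### A.6 Proof of Theorem 4.6

As in Theorem 4.4, we may assume that the $p_s$ have compact support. Let $\mathsf K$ be the randomized encoder. It suffices to make

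$$\int g(x)\,\phi(f(x))\,dx-\iint g(x)\,\phi(z)\,\mathsf K(x,dz)\,dx \tag{11}$$

arbitrarily small for any finitely many $g\in C_c(\mathbb R^n)$ and $\phi\in C_c(\mathcal M)$. A diagonal sequence then gives convergence for all $g\in L^1$ and all $\phi\in C_c(\mathcal M)$. Taking $g$ to be a bounded function times the density of $X$ on $\{S=s,Y=y\}$ gives vague convergence of the joint laws. The limit is a probability measure, so the convergence is weak.

Partition $\mathcal M$ into nonempty Borel sets $\mathcal M_1,\dots,\mathcal M_J$ on which the chosen functions $\phi$ vary by less than $\varepsilon$. Pick $z_\nu\in\mathcal M_\nu$ and set $\lambda_\nu(x)=\mathsf K(x,\mathcal M_\nu)$. Fairness of $\mathsf K$ gives $\int\lambda_\nu q\,dx=0$. If all groups coincide, impose these finitely many linear conditions when choosing the auxiliary $q$.

Apply Proposition 4.2 with the test functions $g$ and $|g|$. It gives a fair $F:\mathbb R^n\to\mathbb S^n$ and bands $Z_\nu$. If a smooth map $\iota:\mathbb S^n\to\mathcal M$ sends each $Z_\nu$ close enough to $z_\nu$, then $f=\iota\circ F$ is fair, has bounded image, and makes (11) of order $\varepsilon$ once the tolerance in (1) is at most $\varepsilon/J$.

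To construct $\iota$, view $\mathbb S^n$ in $\mathbb R\times\mathbb R^n$ and apply $(t,y)\mapsto(\vartheta(t),\varepsilon'y)$. Here $\vartheta$ is an increasing diffeomorphism of $\mathbb R$ that sends the heights of $Z_\nu$ to within $\varepsilon'$ of $\nu$. Follow this with a fixed smooth map $\mathbb R^{n+1}\to\mathcal M$ sending $(\nu,0)$ to $z_\nu$, and take $\varepsilon'$ small.

If $d\ge n+1$, the last map can be an embedding. Indeed, $\mathcal M\cong\mathbb R^d$, and its diffeomorphisms act transitively on lists of $J$ distinct points. Then $\iota$ is an embedding, and $f$ is an immersion with the same fibers as $F$. □

## B Limitations

These are existence results for known population densities. We give no bound on the derivatives of the encoder, on the size of a network representing it, or on the number of samples needed to learn it. Latent curvature may still matter for each of these.

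The construction needs $n\ge2$. The multiplicity $2A$ is optimal for local diffeomorphisms onto the sphere. For immersions into higher-dimensional spaces, we have only the lower bound $A$ that comes from groups with disjoint supports. Finally, we make the group distributions equal directly, and do not address whether a vanishing CHSW discrepancy forces equality on every Hadamard manifold.
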